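# Nearly Optimal Projection Algorithms for Lipschitz Pseudomonotone Equilibrium Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of first-order oracle calls needed to solve a nonsmooth pseudomonotone equilibrium problem to accuracy $\epsilon$. The feasible set has diameter at most $D$. On its $\rho$-neighbourhood, $\rho\ge0$, the bifunction is pseudomonotone, $L$-Lipschitz in each argument and convex in the second. Put $\kappa=LD/\epsilon$. In infinite dimension, and in the worst case over feasible sets, the complexity is $\min\{\kappa^4,\kappa^2+(D/\rho)^2\}$ up to powers of $\ln\kappa$. The upper bound is attained by deterministic projection algorithms, and the lower bound holds for randomized algorithms. Thus a neighbourhood of width $\epsilon/L$ makes these problems almost as easy as convex minimization, while for $\rho=0$ they are almost as hard as problems that merely have a Minty solution. In dimension $n$, no neighbourhood is needed and $O(n\ln^4\kappa)$ calls suffice.

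**2020 Mathematics Subject Classification:** 90C33; 90C60; 65K15; 47J20

**Keywords:** Pseudomonotonicity; Ky Fan inequality; Minty solution; projection algorithm; cutting plane algorithm; oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex set of diameter at most $D$ in a real Hilbert space $\mathbb H$. For $\rho\ge0$ put $C_\rho=\{x:\operatorname{dist}(x,C)\le\rho\}$, and let $f:C_\rho\times C_\rho\to\mathbb R$ vanish on the diagonal. The equilibrium problem $EP(C,f)$ of [4] asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. We call $x\in C$ an *$\epsilon$-solution* if
$$f(x,y)\ge-\epsilon,\qquad\forall y\in C.$$
The Minty problem $MEP(C,f)$ asks for $u\in C$ with $f(y,u)\le0$ for all $y\in C$. The bifunction is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

Pseudomonotonicity is the standard hypothesis for extragradient and linesearch methods [11, 23, 25]. Extending Ye and He [26], Dinh and Kim [10] showed that, for convergence, it can be replaced by solvability of $MEP(C,f)$. Their assumption of joint weak continuity has since been removed [12]. Their methods allow $f$ to be nonsmooth, as in their electricity market model. These results leave a quantitative question: does pseudomonotonicity make such problems cheaper to solve, or is nothing lost by discarding it?

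We study this question for $f$ that is $L$-Lipschitz in each argument and convex in the second, and we write $\kappa=LD/\epsilon$. Convex minimization is the case $f(x,y)=\varphi(y)-\varphi(x)$. Its oracle complexity has order $\kappa^2$ in infinite dimension, and order $n\ln\kappa$ in dimension $n$ at high accuracy [5, 21].

Beyond monotonicity, the closest bounds that we know concern variational inequalities with regular operators. Dang and Lan [8] treat Hölder operators under the Minty condition. Goffin, Marcotte and Zhu [14] analyze a cutting plane method under pseudo-cocoercivity. Anagnostides, Farina, Sandholm and Zhang [2] obtain polynomial time for Lipschitz operators under the Minty condition. These bounds do not cover our class, in which the subgradients of $f$ can be discontinuous.

Efficient methods for nonsmooth convex and monotone problems rely on averaging [20]. For stationarity-type criteria they also use recursive regularization [1, 7, 9]. Neither tool is available here. Pseudomonotonicity controls only signs, which cannot be averaged, and regularization can destroy it [24]. For instance, on $C=[-1,1]$ the bifunction
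$$f(x,y)=\max\{\tfrac14,\tfrac54-4x\}\,(|y|-|x|)$$
is pseudomonotone. After adding $(x-1)(y-x)$, the solution set is $\{0,\frac1{12},\frac34\}$. This set is not convex, so the regularized bifunction is not pseudomonotone.

We prove that in infinite dimension, when $f$ is pseudomonotone and satisfies the above convexity and Lipschitz assumptions on $C_\rho$, the worst-case oracle complexity is
$$\min\{\kappa^4,\ \kappa^2+(D/\rho)^2\}\tag{1.1}$$
up to powers of $\ln\kappa$ (Theorem 5.1). The worst case includes the choice of $C$. The answer to the question therefore depends on where the assumptions hold.

- If $\rho\ge\epsilon/L$, then $O(\kappa^2\ln^5\kappa)$ subgradients suffice. The exponent 2 also holds for $\rho=0$ when $C$ contains a given ball, with a constant depending on the ratio of $D$ to its radius.
- If $\rho=0$ and $C$ is arbitrary, then $\Omega(\kappa^4/\ln^2\kappa)$ calls are necessary, while $O(\kappa^4)$ suffice whenever $MEP(C,f)$ is solvable. In this generality, the relaxation made in [10] costs at most a factor of order $\ln^2\kappa$.

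We also prove that $O(n\ln^4\kappa)$ calls suffice for $\rho=0$ and every $C$ of finite dimension $n$ (Theorem 4.1).

The upper bounds use the fact that pseudomonotonicity survives restriction to convex subsets. We solve $O(\ln\kappa)$ Minty problems on nested sets, each with coarse spatial precision. Each yields a small polytope that takes the place of an approximate Minty solution, and a fixed point argument combines these polytopes. That argument enters only the analysis.

Section 2 gives the assumptions and the fixed point lemma. Section 3 presents the projection algorithms, and Section 4 their finite-dimensional version. Section 5 constructs the worst-case examples.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. A polytope is the convex hull of a finite set. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\kappa\ge2$. The metric projection onto a nonempty closed convex set $K$ satisfies
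$$\|P_K(x)-u\|^2\le\|x-u\|^2-\|P_K(x)-x\|^2,\qquad\forall u\in K.\tag{2.1}$$

We use the following assumptions.

- **(A1)** $f(x,x)=0$ and $f(x,\cdot)$ is convex on $C_\rho$ for every $x\in C_\rho$.
- **(A2)** $f$ is $L$-Lipschitz in each argument on $C_\rho\times C_\rho$.
- **(A3)** $f$ is pseudomonotone on $C_\rho$.

For the upper bounds, (A3) can be weakened to a hereditary form of the hypothesis in [10]. Conditions of this type were studied for variational inequalities by John [16].

- **(A3′)** $MEP(K,f)$ is solvable for every nonempty closed convex $K\subset C_\rho$.

Let $\partial_2f(x,y)$ be the subdifferential at $y$ of $f(x,\cdot)$ as a function on $C_\rho$. It contains a vector of norm at most $L$, because $f(x,\cdot)$ has a convex $L$-Lipschitz extension to $\mathbb H$.

**Definition 2.1** *A first-order oracle answers a query $(x,y)\in C_\rho\times C_\rho$ with $f(x,y)$ and some $w\in\partial_2f(x,y)$, $\|w\|\le L$. An algorithm knows $C,L,D,\rho,\epsilon$ and learns about $f$ only through the oracle.*

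*The complexity $\mathcal N$ is the least integer with the following property. For every $C$ of diameter at most $D$, some randomized algorithm making at most $\mathcal N$ calls returns an $\epsilon$-solution with probability at least $2/3$, for every $f$ satisfying (A1)–(A3) and every first-order oracle for $f$.*

Only oracle calls are counted. Projections onto known sets, and their centroids, are assumed to be computed exactly.

We need three classical finite-dimensional results. Let $X$ be nonempty, compact and convex.

- *Ky Fan* [13]. If $f$ is continuous on $X\times X$, convex in its second argument and zero on the diagonal, then $EP(X,f)$ is solvable.
- *Kakutani* [17]. A set-valued map from $X$ to $X$ with closed graph and nonempty convex values has a fixed point.
- *Grünbaum* [15]. If $X$ has nonempty interior, a half-space whose boundary passes through the centroid of $X$ contains at most the fraction $1-1/e$ of its volume.

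The first lemma is standard; see [3].

**Lemma 2.1** *Assumptions (A1)–(A3) imply (A3′).*

**Proof.** For $a\in K$, the set $\{u\in K:f(a,u)\le0\}$ is bounded, closed and convex, hence weakly compact. Given a finite $A\subset K$, Ky Fan's theorem provides $u\in\operatorname{conv}A$ with $f(u,a)\ge0$ for all $a\in A$. By (A3), $f(a,u)\le0$ for these $a$. The sets thus have the finite intersection property, and any common point solves $MEP(K,f)$. □

**Lemma 2.2** *Assume (A1), (A2) and (A3′). Let $y,y',z\in C_\rho$ and $w\in\partial_2f(z,z)$. If $\langle w,y'-z\rangle>0$, then $f(y,z)\le L\|y-y'\|$.*

**Proof.** Let $u=z+t(y'-z)$, $t\in[0,1]$, solve the Minty problem on the segment $[z,y']$. Then $t\langle w,y'-z\rangle\le f(z,u)\le0$, so $t=0$. Hence $f(y',z)\le0$, and (A2) gives the claim. □

**Definition 2.2** *A polytope $Z\subset K$ dominates $K$ with error $\delta$ if for every $y\in K$ there is $z\in Z$ with $f(y,z)\le\delta$.*

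The point $z$ may depend on $y$, and $Z$ is not required to contain an approximate Minty solution. The next lemma shows that dominating polytopes can nevertheless be combined.

**Lemma 2.3** *Assume (A1) and (A2). Let $C=K_0\supset K_1\supset\dots\supset K_N$. Suppose that for each $k<N$ a polytope $Z_k$ dominates $K_k$ with error $\delta_k$, and*
$$\tfrac12(K_k+Z_k)\subset K_{k+1}.\tag{2.2}$$
*Then for every $v\in C$ there is $y\in K_N$ with*
$$f(y,v)\ge-\sum_{k=0}^{N-1}2^k\delta_k.$$

**Proof.** The set $X=Z_0\times\dots\times Z_{N-1}$ is compact, convex and finite-dimensional. For $\mathbf z=(z_0,\dots,z_{N-1})\in X$, put $y_0=v$ and $y_{k+1}=\frac12(y_k+z_k)$. By (2.2),
$$y(\mathbf z):=y_N=2^{-N}v+\sum_{k<N}2^{k-N}z_k\in K_N.$$
Define
$$\Gamma(\mathbf z)=\prod_{k<N}\{z\in Z_k:f(y(\mathbf z),z)\le\delta_k\}.$$
Each factor is nonempty because $y(\mathbf z)\in K_N\subset K_k$. It is convex by (A1), and the graph of $\Gamma$ is closed by (A2).

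Kakutani's theorem gives $\mathbf z\in\Gamma(\mathbf z)$. For $y=y(\mathbf z)$, convexity yields
$$0=f(y,y)\le2^{-N}f(y,v)+\sum_{k<N}2^{k-N}\delta_k.$$
Multiplying by $2^N$ completes the proof. □

## 3 Projection algorithms for $EP(C,f)$

We begin with a procedure that finds a small dominating polytope. Its outer step projects onto a set cut by a half-space, as in [10, 23]. The half-space comes from an inner loop, in the spirit of Konnov's combined relaxation methods [18]. The inner loop is the normalized subgradient method; see [22].

**Algorithm 1**

**Initialization.** The input is a nonempty closed convex $K\subset C$, a positive bound $d\ge\operatorname{diam}K$, and parameters $\beta\in(0,1)$, $s>0$. Set $T=\lfloor4d^2/s^2\rfloor+1$ and $\gamma=2\beta d/\sqrt T$. Pick $c\in K$.

*Step 1.* Set $Q=K\cap B(c,2\beta d)$ and $z^1=c$. For $t=1,\dots,T$, obtain $w^t\in\partial_2f(z^t,z^t)$ and compute
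$$g^t=w^t/\|w^t\|,\qquad z^{t+1}=P_Q(z^t-\gamma g^t).$$
Put
$$\ell(y)=\frac1T\sum_{t=1}^T\langle g^t,y-z^t\rangle,\qquad H=\{y:\ell(y)\le0\}.$$

*Step 2.* Compute $p=P_{K\cap H}(c)$. If $\|p-c\|\le\beta d$, return $c$ and $Z=\operatorname{conv}\{z^1,\dots,z^T\}$. Otherwise replace $c$ by $p$ and go to Step 1.

**Remark 3.1** If some $w^t=0$, then $z^t$ solves $EP(C,f)$ and the whole computation stops. We disregard this case below.

**Lemma 3.1** *Assume (A1), (A2), and that $MEP(K,f)$ is solvable. Then Algorithm 1 is well defined and performs Step 1 at most $1+\beta^{-2}$ times. On return, $c\in K$ and $Z\subset K\cap B(c,2\beta d)$. Moreover, for every $y\in K$ there is $t\le T$ in the last pass with*
$$\langle g^t,y-z^t\rangle>-s.\tag{3.1}$$

**Proof.** Let $u$ solve $MEP(K,f)$. Since $\langle w^t,u-z^t\rangle\le f(z^t,u)\le0$, we have $u\in K\cap H$. Thus $p$ exists. By (2.1), every replacement of $c$ decreases $\|c-u\|^2$ by more than $\beta^2d^2$. This quantity is initially at most $d^2$, which bounds the number of passes.

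For $y\in Q$, (2.1) gives
$$\|z^{t+1}-y\|^2\le\|z^t-y\|^2+2\gamma\langle g^t,y-z^t\rangle+\gamma^2.$$
Summing and using $\|z^1-y\|^2\le4\beta^2d^2=T\gamma^2$, we obtain $\ell(y)\ge-\gamma>-\beta s$ on $Q$.

Consider the last pass and any $y\in K$. The point $(1-\beta)p+\beta y$ belongs to $K$ and lies within $2\beta d$ of $c$, so it belongs to $Q$. Since $\ell(p)\le0$,
$$-\beta s<\ell\big((1-\beta)p+\beta y\big)\le\beta\ell(y).$$
Hence $\ell(y)>-s$, and one term of this average satisfies (3.1). □

A single run with small $\beta$ gives a baseline bound under the Minty condition.

**Proposition 3.1** *Assume (A1), (A2) with any $\rho\ge0$, and that $MEP(C,f)$ is solvable. With $K=C$, $d=D$, $\beta=1/(4\kappa)$ and $s=\epsilon/(2L)$, Algorithm 1 returns an $\epsilon$-solution $c$ after $O(\kappa^4)$ oracle calls.*

**Proof.** For $y\in C$, choose $t$ as in (3.1). Then $f(z^t,y)\ge\langle w^t,y-z^t\rangle\ge-Ls$, so $f(c,y)\ge-Ls-2L\beta D=-\epsilon$. There are $O(\kappa^2)$ passes with $O(\kappa^2)$ calls each. □

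The main algorithm instead takes $\beta$ of order $1/\ln\kappa$ and repeatedly shrinks the feasible set.

**Algorithm 2**

**Initialization.** Pick $x^0\in C$. Set $K_0=C$, $r_0=D$, $N=\lceil\log_2(6\kappa)\rceil$ and $\beta=1/(4N)$.

**Iteration $k$** ($k=0,\dots,N-1$).

*Step 1.* Run Algorithm 1 with $K=K_k$, $d=2r_k$, the above $\beta$, and
$$s=s_k:=\min\Big\{\rho,\ \frac{2^{-k}\epsilon}{2LN}\Big\}.$$
Let $c^k,Z_k$ be its output.

*Step 2.* Set
$$x^{k+1}=\frac{x^k+c^k}2,\qquad r_{k+1}=\frac12\Big(1+\frac1N\Big)r_k,\qquad K_{k+1}=K_k\cap B(x^{k+1},r_{k+1}).$$

**Output** $x^N$.

**Remark 3.2** The algorithm uses only the directions of diagonal subgradients at points of $C$. The sets $Z_k$ need not be stored. Every projection is onto the intersection of $C$ with at most $N$ balls and at most one half-space.

**Lemma 3.2** *Assume (A1) and (A2). Suppose that at each iteration $c^k\in K_k$, $Z_k\subset B(c^k,r_k/N)$, and $Z_k$ dominates $K_k$ with error $2^{-k}\epsilon/(2N)$. Then $x^N$ is an $\epsilon$-solution.*

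**Proof.** By induction, $x^k\in K_k\subset B(x^k,r_k)$. The midpoint of a point of $K_k$ and a point of $Z_k$ belongs to $K_k$. Its distance from $x^{k+1}$ is at most $\frac12(r_k+r_k/N)=r_{k+1}$. Thus (2.2) holds. Also,
$$2^{-k}D\le r_k\le e\,2^{-k}D,\qquad0\le k\le N,\tag{3.2}$$
so $Lr_N\le eLD/(6\kappa)<\epsilon/2$.

For $v\in C$, Lemma 2.3 gives $y\in K_N$ with $f(y,v)\ge-\epsilon/2$. Therefore
$$f(x^N,v)\ge f(y,v)-Lr_N\ge-\epsilon.\qquad\square$$

**Theorem 3.1** *Assume (A1), (A2) and (A3′) with $\rho>0$. Algorithm 2 returns an $\epsilon$-solution of $EP(C,f)$ after*
$$O\big(\kappa^2\ln^5\kappa+(D/\rho)^2\ln^2\kappa\big)$$
*oracle calls. In particular, this holds under (A1)–(A3) with $\rho>0$.*

**Proof.** Inductively, $K_k$ is closed and convex, contains $x^k$ and has diameter at most $2r_k$. By (A3′), Lemma 3.1 applies to it. It gives $c^k\in K_k$ and $Z_k\subset K_k\cap B(c^k,r_k/N)$.

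Let $y\in K_k$, choose $t$ as in (3.1), and put $y'=y+s_kg^t$. Since $s_k\le\rho$, we have $y'\in C_\rho$. By (3.1), $\langle g^t,y'-z^t\rangle>0$. Lemma 2.2 now gives
$$f(y,z^t)\le Ls_k\le2^{-k}\epsilon/(2N).$$
Hence $Z_k$ dominates $K_k$ with the required error, and Lemma 3.2 applies.

Iteration $k$ uses at most $(1+16N^2)(1+16r_k^2/s_k^2)$ calls. By (3.2),
$$r_k^2/s_k^2\le e^2\big(4N^2\kappa^2+4^{-k}D^2/\rho^2\big).$$
Summing over $k<N$ gives $O(N^5\kappa^2+N^2D^2/\rho^2)$. The last assertion follows from Lemma 2.1. □

**Corollary 3.1** *Assume (A1), (A2) and (A3′) with $\rho=0$, and let $C$ contain a known ball $B(a,r)$, $r>0$. Then an $\epsilon$-solution can be found with*
$$O\big(\kappa^2\ln^5\kappa+(D/r)^2\kappa^2\ln^2\kappa\big)$$
*oracle calls.*

**Proof.** Put $\alpha=1/(2\kappa)$ and $C'=(1-\alpha)C+\alpha a$. The $\alpha r$-neighbourhood of $C'$ equals $(1-\alpha)C+\alpha B(a,r)$, which lies in $C$. Theorem 3.1 therefore finds an $\epsilon/2$-solution $x$ of $EP(C',f)$ within the stated bound. Every point of $C$ is within $\alpha D=\epsilon/(2L)$ of $C'$, so (A2) shows that $x$ is an $\epsilon$-solution on $C$. □

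## 4 Cutting plane algorithm for $EP(C,f)$

Suppose that the affine hull of $C$ has finite dimension $n\ge1$. Volumes and centroids are taken in this affine hull. We replace the inner loop of Algorithm 1 by the center of gravity method [21].

**Algorithm 3**

**Initialization.** The input is as in Algorithm 1, with $\operatorname{vol}K>0$ and $s\le d$. Set $T=\lceil3n\ln(d/(\beta s))\rceil$ and pick $c\in K$.

*Step 1.* Set $Q_1=K\cap B(c,2\beta d)$. For $t=1,\dots,T$, let $z^t$ be the centroid of $Q_t$, obtain $w^t\in\partial_2f(z^t,z^t)$, and put
$$H_t=\{y:\langle w^t,y-z^t\rangle\le0\},\qquad Q_{t+1}=Q_t\cap H_t.$$
Set $H=\bigcap_{t\le T}H_t$.

*Step 2.* Perform Step 2 of Algorithm 1.

If some $w^t$ is orthogonal to $C-C$, then $z^t$ solves $EP(C,f)$ and we stop. Otherwise every $Q_t$ has positive volume.

**Theorem 4.1** *Assume (A1), (A2) and (A3′) with $\rho=0$, and let $C$ have dimension $n$. In Algorithm 2, replace Algorithm 1 by Algorithm 3 and take $s_k=2^{-k}\epsilon/(2LN)$. The resulting method returns an $\epsilon$-solution after $O(n\ln^4\kappa)$ oracle calls.*

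**Proof.** Each $K_{k+1}$ is the intersection of $K_k$ with a ball centred in $K_k$, so all these sets have positive volume. By (3.2), $s_k\le2r_k$. Thus the inputs to Algorithm 3 are admissible. The first paragraph of the proof of Lemma 3.1 applies unchanged, and bounds the number of passes by $1+\beta^{-2}$.

We show that the returned polytope dominates $K$ with error $Ls$. Fix $y\in K$ and put
$$\sigma=s/d,\qquad U=(1-\sigma)y+\sigma K\subset K\cap B(y,s).$$
In the last pass, the set $(1-\beta)p+\beta U$ lies in $Q_1$ and has volume $(\beta\sigma)^n\operatorname{vol}K$. By Grünbaum's inequality,
$$\operatorname{vol}Q_{T+1}\le(1-1/e)^T\operatorname{vol}K<e^{-T/3}\operatorname{vol}K\le(\beta\sigma)^n\operatorname{vol}K.$$
Hence $(1-\beta)p+\beta y'\notin H_t$ for some $y'\in U$ and $t\le T$. Since $p\in H_t$, it follows that $\langle w^t,y'-z^t\rangle>0$. Lemma 2.2 gives $f(y,z^t)\le Ls$.

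Lemma 3.2 now shows that $x^N$ is an $\epsilon$-solution. At each iteration $d/(\beta s)\le16eN^2\kappa$, so $T=O(n\ln\kappa)$. There are $N$ iterations with $O(N^2)$ passes each. □

**Remark 4.1** For large $\kappa\ge n$, convex minimization over a cube already requires $\Omega(n\ln\kappa)$ calls, even with randomization [5, Theorem IV.2]. In this range Theorem 4.1 is optimal up to a factor $O(\ln^3\kappa)$.

## 5 Worst-case examples

In this section $\mathbb H$ is infinite-dimensional. We show that the dependence on $\rho$ in (1.1) is necessary.

We use the standard device of revealing one hidden direction per query; compare [6, 19]. Fix orthonormal vectors $e_{t,a}$, $t\in[J]$, $a\in[M]$, and a threshold $\tau>0$. Given $\xi\in[M]^J$, call $x$ *$t$-blind* if
$$|\langle x,e_{t',\xi_{t'}}\rangle|<\tau\qquad\text{for all }t\le t'\le J.$$

**Lemma 5.1** *Consider problems and oracles indexed by $\xi\in[M]^J$, on a common set $C_\rho\subset B(0,R')$, where $M\ge4J(R'/\tau)^2$. Suppose that:*

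*(a) for each $t$, the answer at a pair of $t$-blind points is determined by that pair and $\xi_1,\dots,\xi_t$;*

*(b) no $J$-blind point is an $\epsilon$-solution.*

*Then every randomized algorithm making fewer than $J$ calls fails with probability at least $1/2$ for some $\xi$.*

**Proof.** Draw $\xi$ uniformly. By conditioning on the random seed, it suffices to treat a deterministic algorithm, which we may assume makes exactly $J-1$ calls.

Extend the rule in (a) arbitrarily to all pairs, still as a function of the pair and $\xi_1,\dots,\xi_t$. Simulate the algorithm, answering its $t$-th query by this rule, and regard its output as query $J$. A point $x$ in the $t$-th simulated query is independent of $\xi_t,\dots,\xi_J$.

By Bessel's inequality, at most $(R'/\tau)^2$ of the vectors $e_{t',a}$ satisfy $|\langle x,e_{t',a}\rangle|\ge\tau$. Hence $x$ fails to be $t$-blind with probability at most $(R'/\tau)^2/M$. There are at most $2J$ points to consider. With probability at least $1/2$, therefore, the points of query $t$ are $t$-blind for every $t$. On this event the simulated and actual runs coincide, and the output fails by (b). □

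We also use rescaling. An example with parameters $(L_0,D_0,\rho_0)$ becomes one with parameters $(L,D,\rho_0D/D_0)$ after lengths are multiplied by $D/D_0$ and values by $LD/(L_0D_0)$.

The first bound is classical [21]. We include a proof because our model allows queries outside $C$.

**Lemma 5.2** *For every $\rho\ge0$ and $\kappa\ge4$, we have $\mathcal N\ge\lfloor\kappa^2/16\rfloor$.*

**Proof.** We may take $L=1$, $D=2$ and $C=B(0,1)$. Let $J=\lfloor\kappa^2/16\rfloor$, $\tau=J^{-3/2}/8$, and
$$\varphi(x)=\max_{t\le J}\{-\langle x,e_{t,\xi_t}\rangle-2t\tau\},\qquad f(x,y)=\varphi(y)-\varphi(x).$$
The oracle uses the gradient of the first maximizing term. At a $t$-blind point, term $t$ is strictly larger than all later terms. This gives (a) of Lemma 5.1.

We have $\min_C\varphi\le-J^{-1/2}$, while $\varphi(x)>-(2J+1)\tau\ge-\frac38J^{-1/2}$ at a $J$-blind point. Since $\epsilon=2/\kappa\le\frac12J^{-1/2}$, (b) holds too. Take $M$ sufficiently large. □

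The harder examples are built from a pseudomonotone vector field on $\mathbb R^b$. For $\zeta\in\mathbb R^b$, set $S_0=0$, $S_b=1$, and
$$S_j=\min\Big\{1,\sum_{i\le j}e^{-\zeta_i}\Big\}\quad(1\le j<b).$$
Define
$$\lambda_j(\zeta)=S_j-S_{j-1},\qquad F(\zeta)=\lambda(\zeta)/\|\lambda(\zeta)\|.$$
Thus $\lambda(\zeta)$ is a probability vector and $F(\zeta)$ is a nonnegative unit vector.

**Lemma 5.3** *The field $F$ has the following properties.*

*(a) $F(\zeta)=F(\zeta_+)$. If $\zeta_j\le0$, then $F(\zeta)$ is supported on $[j]$ and is determined by $\zeta_1,\dots,\zeta_{j-1}$.*

*(b) $F$ is $\sqrt2$-Lipschitz.*

*(c) If $\langle F(\zeta),\zeta-\zeta'\rangle\ge0$, then $\langle F(\zeta'),\zeta'-\zeta\rangle\le0$.*

*(d) If $\zeta_b\le0$, then $\langle F(\zeta),\zeta\rangle\le\sqrt b\ln b$.*

**Proof.** (a) If $\zeta_j\le0$, then $S_i=1$ for every $i\ge j$. Both assertions follow.

(b) Let $j$ be the first index with $S_j=1$. Then
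$$\lambda(\zeta)=\Big(e^{-\zeta_1},\dots,e^{-\zeta_{j-1}},\,1-\sum_{i<j}e^{-\zeta_i},\,0,\dots,0\Big).\tag{5.1}$$
The map $\lambda$ is locally Lipschitz. Along any line with direction $h$, its derivative agrees almost everywhere with that of the applicable formula (5.1). The squared norm of this derivative is
$$\sum_{i<j}\lambda_i^2h_i^2+\Big(\sum_{i<j}\lambda_ih_i\Big)^2\le2\|\lambda\|^2\|h\|^2.$$
Hence the derivative of $\lambda/\|\lambda\|$ has norm at most $\sqrt2\|h\|$.

(c) Put $a_i(\zeta)=\lambda_i(\zeta)e^{\zeta_i}$. By (5.1), $a(\zeta)$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $\theta>0$, and $\theta\le1$ unless it is the last entry. Any two such vectors are comparable coordinatewise. If $\langle\lambda(\zeta),\zeta-\zeta'\rangle\ge0$, Jensen's inequality gives
$$\sum_ia_i(\zeta)e^{-\zeta_i'}=\sum_i\lambda_i(\zeta)e^{\zeta_i-\zeta_i'}\ge1=\sum_ia_i(\zeta')e^{-\zeta_i'}.$$
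Comparability forces $a(\zeta)\ge a(\zeta')$. Applying Jensen's inequality again,
$$\exp\langle\lambda(\zeta'),\zeta'-\zeta\rangle\le\sum_ia_i(\zeta')e^{-\zeta_i}\le\sum_ia_i(\zeta)e^{-\zeta_i}=1.$$

(d) Here $\lambda_i\le e^{-\zeta_i}$ for every $i$, including $i=b$. Thus $\langle\lambda,\zeta\rangle\le\sum_i\lambda_i\ln(1/\lambda_i)\le\ln b$. Finally, $\|\lambda\|\ge b^{-1/2}$. □

We now replace each coordinate $\zeta_j$ by a concave function that takes $m$ queries to discover.

**Lemma 5.4** *Let $b,m$ be positive integers, let $R=2\sqrt b(\ln b+9)$, and suppose that $m\le R^2$. For*
$$L=7R,\qquad D=2R,\qquad0\le\rho\le\frac1{4\sqrt m},\qquad\epsilon<\frac R2,$$
*we have $\mathcal N\ge bm$.*

**Proof.** Set $J=bm$ and $\tau=1/(4m^{3/2})$, and fix an integer $M\ge4J(2R/\tau)^2$.

*The feasible set.* Identify a subspace of $\mathbb H$ with
$$E=\big(\mathbb R^{[M]^m}\times\mathbb R^{[m]\times[M]}\big)^b,$$
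and write its points as $x=(v_j,u_j)_{j\le b}$. The coordinates of a point of $\mathbb H$ are those of its orthogonal projection onto $E$. Define $C\subset E$ by
$$v_j\ge0,\qquad u_j(i,a)=\frac1{\sqrt m}\sum_{\omega:\,\omega_i=a}v_j(\omega),\qquad\sum_{j\le b}\|v_j\|_1^2\le R^2.$$
Thus $v_j$ is a measure on words of length $m$, and $u_j$ lists its scaled marginals.

The set $C$ is compact and convex. On it, $\|v_j\|$ and $\|u_j\|$ are at most $\|v_j\|_1$, so $\|x\|\le\sqrt2R$. All coordinates are nonnegative, hence $\operatorname{diam}C\le2R$. Also $C_\rho\subset B(0,2R)$.

*The bifunction.* Split $\xi\in[M]^J$ into consecutive words $\omega^1,\dots,\omega^b$ of length $m$. For $t=(j-1)m+i$, let $e_{t,a}$ be the unit vector of the coordinate $u_j(i,a)$. Define
$$\nu_j(x)=v_j(\omega^j),\qquad h_{j,i}(x)=2\sqrt m\,u_j(i,\omega^j_i)+\frac im-7,$$
$$\zeta_j(x)=\min\{h_{j,1}(x),\dots,h_{j,m}(x),\ \nu_j(x)-4\},$$
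and put
$$f(x,y)=\big\langle F(\zeta(x)),\ \zeta(x)-\zeta(y)\big\rangle.\tag{5.2}$$
Each $\zeta_j$ is concave and $F\ge0$, so (A1) holds. Lemma 5.3(c) gives (A3).

The oracle returns the subgradient $-\sum_jF_j(\zeta(x))\,g_j$, where $g_j$ is the gradient of the first affine term attaining $\zeta_j(y)$. The vectors $g_j$ lie in orthogonal blocks, so this subgradient has norm at most $2\sqrt m\le L$.

*The Lipschitz bound.* On $C$ we have $\sqrt m\,u_j(i,\omega^j_i)\ge\nu_j\ge0$. Since $\rho\le1/(4\sqrt m)$, on $C_\rho$ we have
$$\nu_j\ge-\tfrac14,\qquad\sqrt m\,u_j(i,\omega^j_i)\ge\nu_j-\tfrac12.$$
Consequently $h_{j,i}\ge2(\nu_j-4)$, and
$$(\zeta_j)_+=(\nu_j-4)_+,\qquad\nu_j-9\le\zeta_j\le\nu_j-4\qquad\text{on }C_\rho.\tag{5.3}$$
The map $\zeta$ is $2\sqrt m$-Lipschitz. However, (5.3) shows that $\zeta_+$ is 1-Lipschitz on $C_\rho$. By Lemma 5.3(a) and (b), $F\circ\zeta$ is $\sqrt2$-Lipschitz there.

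For $x,y\in C_\rho$, (5.3) also gives
$$\|\zeta(x)-\zeta(y)\|\le\|x-y\|+5\sqrt b\le2R+\tfrac12+5\sqrt b\le3R.$$
Hence $f$ has Lipschitz constant at most $3\sqrt2R+2\sqrt m\le7R$ in its first argument, and at most $2\sqrt m$ in its second. This proves (A2).

*Information revealed.* Let $t=(j-1)m+i$, and let $x\in C_\rho$ be $t$-blind. Then
$$h_{j,i}(x)<\frac{i+1/2}m-7<h_{j,i'}(x)\qquad(i<i'\le m).$$
The first inequality also gives $h_{j,i}(x)<-\frac{11}2<\nu_j(x)-4$. Thus $\zeta_j(x)<0$, and its minimum is attained only among $h_{j,1},\dots,h_{j,i}$.

Suppose that both $x$ and $y$ are $t$-blind. By Lemma 5.3(a), $F(\zeta(x))$ is supported on $[j]$ and is determined by $x$ and $\omega^1,\dots,\omega^{j-1}$. The contribution of block $j$ to the answer involves only its first $i$ letters. Hence condition (a) of Lemma 5.1 holds.

*Failure at blind points.* Let $x\in C$ be $J$-blind, so that $\zeta_b(x)<0$. Write $F=F(\zeta(x))$. Let $y\in C$ be the point whose $j$-th measure has mass $RF_j$ at $\omega^j$ and vanishes elsewhere. By (5.3), $\zeta_j(y)\ge RF_j-9$. Lemma 5.3(d) and $\|F\|_1\le\sqrt b$ give
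$$f(x,y)\le\sqrt b\ln b-R+9\sqrt b=-\frac R2<-\epsilon.$$
This is condition (b) of Lemma 5.1, and the result follows. □

**Theorem 5.1** *There are absolute constants $c_1,c_2,\kappa_0>0$ with the following property. Let $\mathbb H$ be infinite-dimensional, $\kappa\ge\kappa_0$ and $\rho\ge0$, and put*
$$\Phi=\min\{\kappa^4,\ \kappa^2+(D/\rho)^2\},$$
*where $D/0=+\infty$. The complexity of the class defined by (A1)–(A3) satisfies*
$$c_1\frac{\Phi}{\ln^2\kappa}\ \le\ \mathcal N\ \le\ c_2\,\Phi\ln^5\kappa.$$
*The upper bound is attained by a deterministic algorithm.*

**Proof.** The upper bound follows from Lemma 2.1, Proposition 3.1 and Theorem 3.1.

If $D/\rho\le\kappa$, then $\Phi\le2\kappa^2$ and Lemma 5.2 gives the lower bound. Suppose that $D/\rho>\kappa$. Let $b$ be the largest integer for which $R=2\sqrt b(\ln b+9)\le\kappa/29$. It exists when $\kappa_0$ is large enough, and then
$$R>\kappa/58,\qquad b=\Omega(R^2/\ln^2\kappa).$$
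Put
$$m=\Big\lfloor\min\Big\{R^2,\ \Big(\frac D{8R\rho}\Big)^2\Big\}\Big\rfloor\ge1.$$

Rescale the problem to Lipschitz constant $7R$ and diameter bound $2R$. The neighbourhood width becomes $2R\rho/D\le1/(4\sqrt m)$, and the accuracy becomes $14R^2/\kappa<R/2$. Lemma 5.4 therefore gives
$$\mathcal N\ge bm=\Omega\Big(\frac{\min\{\kappa^4,(D/\rho)^2\}}{\ln^2\kappa}\Big)=\Omega\Big(\frac\Phi{\ln^2\kappa}\Big).\qquad\square$$

**Remark 5.1** The bifunctions (5.2) are pseudomonotone on all of $\mathbb H$. They are continuous and depend on finitely many coordinates, so they are jointly weakly continuous and satisfy the hypotheses of [10]. Only their Lipschitz bound is tied to $C_\rho$. Thus Theorem 3.1 needs the Lipschitz bound on the neighbourhood, even for globally pseudomonotone bifunctions.

**Conclusion.** Formula (1.1) gives the dimension-free oracle complexity of Lipschitz pseudomonotone equilibrium problems up to logarithmic factors. Its exponent passes from 4 to 2 as the assumptions extend from a neighbourhood of width $D/\kappa^2$ to one of width $D/\kappa$. In finite dimension, $O(n\ln^4\kappa)$ calls suffice without a neighbourhood. The optimal powers of the logarithms remain open.
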